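# Exact Conditions for Risk-Aware Stability and Stabilization of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the risk of the state energy of a nonlinear discrete-time system can be made to decay exponentially, up to an offset. Risk is measured by any law-invariant coherent functional that is real-valued on $\mathcal L^q$, $q<\infty$. The noise is i.i.d., and the energy grows at most linearly in one step, uniformly over actions, with a slope that has all moments and an intercept in $\mathcal L^q$. The best decay rate depends on the functional through one number, its order $p$. Stabilizability is equivalent to a Lyapunov inequality in $\mathcal L^p$. For several functionals that satisfy a regularity condition, we find all rates that one policy can approach simultaneously: Hölder's inequality is the only source of conflict. Finally, for Lipschitz systems, the risk of the state is bounded linearly by the risk of an additive disturbance, plus an exponential transient, exactly when the unforced energy decays exponentially in $\mathcal L^{\bar p}$. Here $\bar p$ is the Boyd index of the functional, assumed finite.

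**Index Terms.** Stochastic stability, risk functionals, converse Lyapunov theorems, nonlinear systems.

## I. Introduction

A stochastic system can be stable on average and still have large excursions. This is typical when noise multiplies the state, as it does with unreliable actuators and in stochastic gradient descent. A run of unfavorable samples then produces geometric growth, and higher moments can diverge while the mean decays.

To account for such behavior, Chapman and Kalogerias [1] studied the property

$$\rho(\psi(x_t))\le a\lambda^t\psi(\mathbf x)+b, \tag{1}$$

where $\rho$ is a risk functional, $\psi$ is a state energy, and $\mathbf x$ is the initial state. For $x_{t+1}=Ax_t+w_t$ with a quadratic energy and suitably integrable noise, they showed that Schur stability of $A$ gives (1) for every real-valued coherent functional. Their offset is proportional to the risk of the noise energy, while their rate does not depend on the functional. They left nonlinear systems, controller design for coherent functionals, and stochastic gradient descent for future work.

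This raises three questions. Which features of a risk functional decide whether (1) can be achieved? Which combinations of risk specifications can one controller meet? When does the risk of the noise bound the risk of the state? We answer each with a necessary and sufficient condition, under the assumptions summarized in Section I-B.

### A. Literature related to risk-aware and moment stability

The closest work is [1]. Kishida [2] treated linear systems under a worst-case conditional value-at-risk. Singh et al. [3], Sopasakis et al. [4], and Li et al. [5] gave sufficient Lyapunov conditions for risk-averse model predictive control. The conditions in [3], [4] concern recursive risk functionals, and their one-step form is neither necessary nor sufficient for (1) (Illustration 1). Patel and Chapman [6] designed a suboptimal finite-horizon controller for nonlinear systems under a variance-like criterion.

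More is known about individual moments. Ranade and Sahai [7] found the stabilizability threshold of a scalar linear system with a random input gain, one moment at a time. Kesten [8] related the tails of linear random recursions to a critical moment, and this mechanism was later identified in stochastic gradient descent [9].

We borrow two groups of ideas. The first is to view a risk functional as a rearrangement-invariant norm and study it through its values on indicators [10] and through dilations. The dilation index is due to Boyd [11], who used it to characterize bounded Hardy operators. Multiplication by independent variables in such norms is studied in [12]. Our Lemma 1 collects estimates of this classical kind. The second is the regret bound for online gradient descent [13], together with the principle that regret bounds yield martingale inequalities [14].

### B. Contributions

We consider i.i.d. noise, dynamics of linear growth (Assumption 1), and law-invariant coherent functionals that are real-valued on $\mathcal L^q$. The linear result in [1] needs neither law invariance nor identical distributions.

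Our first contribution is to show that the best rate in (1), over all causal policies, equals the best rate for one $\mathcal L^p$ norm (Theorem 1). This holds even for functionals that control no moment above the first. It gives a converse Lyapunov theorem and shows that stationary feedback approaches the best rate.

Our second contribution is the exact set of rates that one policy can approach for several regular functionals (Theorem 2). The controller adjusts its own degree of risk aversion by online gradient ascent.

Our third contribution characterizes risk-aware noise-to-state stability of Lipschitz systems, for every functional with a finite Boyd index (Theorem 3). For an infinite index, we obtain a necessary condition.

To our knowledge, these characterizations are new. None assumes irreducibility, homogeneity, or differentiability of the dynamics.

### C. Organization, notation, and terminology

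Section II treats stabilization, and Section III treats noise-to-state stability. Section IV gives examples, and Section V concludes. All lemmas are proved in the Appendix.

The probability space is atomless. A law-invariant functional is then a function of distributions, so we may enlarge the space when needed. We write $\|Z\|_r=(E|Z|^r)^{1/r}$ for $r>0$, $\mathcal I_F$ for an indicator, $|\cdot|$ for the Euclidean norm, and $\mathbb N_0=\{0,1,\dots\}$. The letter $C$ denotes a finite constant that may change between occurrences. The exponent $q\in[1,\infty)$ is fixed.

## II. Risk-aware stabilization of nonlinear systems

Consider the system

$$x_{t+1}=f(x_t,u_t,w_t),\qquad x_0=\mathbf x\in\mathbb R^n. \tag{2}$$

The map $f$ and the state energy $\psi:\mathbb R^n\to[0,\infty)$ are Borel. The action $u_t$ lies in a nonempty Borel subset $\mathbb U$ of a Euclidean space. The vectors $w,w_0,w_1,\dots$ are i.i.d. A *policy* chooses $u_t$ as a universally measurable function of $(\mathbf x,w_0,\dots,w_{t-1})$. An uncontrolled system corresponds to a singleton $\mathbb U$.

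**Assumption 1 (Linear growth).** There are Borel functions $L\ge1$ and $D\ge0$ such that, for all arguments,

$$\psi(f(x,u,w))\le L(w)\psi(x)+D(w). \tag{3}$$

Moreover, $L(w)$ has finite moments of all orders, and $D(w)\in\mathcal L^q$.

For example, $\psi$ may be quadratic and $u$ may be a feedback gain from a bounded set, applied to a linear system with Gaussian coefficients. The additive noise may be heavy-tailed. The assumption ensures that $\psi(x_t)\in\mathcal L^q$.

**Definition 1 (Stabilization).** A policy stabilizes (2) with respect to $\rho$ with rate $\lambda\in(0,1)$ if (1) holds for some scale $a\ge0$ and offset $b\ge0$, for all $t\in\mathbb N_0$ and $\mathbf x\in\mathbb R^n$. Let $\lambda_*(\rho)$ be the infimum of these rates over all policies, with $\inf\emptyset=1$. The *moment rate* is $\ell(r)=\lambda_*(\|\cdot\|_r)$, for $r\in[1,q]$.

Let $\mathcal C_q$ be the class of law-invariant coherent functionals $\varrho:\mathcal L^q\to\mathbb R$. Coherent means convex, monotone, translation equivariant, and positively homogeneous. Such a functional is Lipschitz on $\mathcal L^q$ [15, Th. 6.6] and respects the stochastic order. It also satisfies $\varrho\ge E$, by convexity and continuity applied to averages of independent copies.

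**Definition 2 (Order and Boyd index).** For $\alpha\in(0,1]$, let $Z^{(\alpha)}=Z\mathcal I_F$, where $F$ is independent of $Z$ and $P(F)=\alpha$. Given $\varrho\in\mathcal C_q$, put

$$\phi(\alpha)=\varrho(\mathcal I_F),\qquad h(\alpha)=\sup_{0\le Z\in\mathcal L^q,\ Z\ne0}\frac{\varrho(Z^{(\alpha)})}{\varrho(Z)}.$$

The *order* $p$ and the *Boyd index* $\bar p$ of $\varrho$ are defined by

$$\frac1p=\liminf_{\alpha\downarrow0}\frac{\log\phi(\alpha)}{\log\alpha},\qquad \frac1{\bar p}=\lim_{\alpha\downarrow0}\frac{\log h(\alpha)}{\log\alpha}. \tag{4}$$

We call $\varrho$ *regular* if the lower limit is a limit.

Since $\alpha\le\phi(\alpha)\le C\alpha^{1/q}$, we have $p\in[1,q]$. The second limit exists because $h$ is nondecreasing and submultiplicative. Since $\phi\le h\le1$, we have $\bar p\in[p,\infty]$.

**Example 1 (Common functionals).** The following functionals are regular.

- The conditional value-at-risk $\mathrm{CVaR}_\alpha(Z)=\inf_s\{s+\alpha^{-1}E(Z-s)_+\}$ has $p=\bar p=1$.
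- The mean-upper-semideviation $\mathrm{MUS}_{r,\beta}(Z)=EZ+\beta\|(Z-EZ)_+\|_r$, with $\beta\in(0,1]$ and $r\in[1,q]$, has $p=\bar p=r$.
- The proportional hazard functional, equal to $\int_0^\infty P(Z>z)^{1/r}dz$ for $Z\ge0$, with $1<r<q$, has $p=\bar p=r$.

**Example 2 (A mixture of CVaRs).** Let $q>2$, $\alpha_k=e^{-k!}$, and $\varrho=\sum_{k\ge1}c_k\mathrm{CVaR}_{\alpha_k}$, where the weights $c_k$ are proportional to $\sqrt{\alpha_k}$ and sum to one. Then

$$\phi(\alpha)=\sum_kc_k\min\{1,\alpha/\alpha_k\}=O(\sqrt\alpha).$$

For each fixed $\alpha\in(0,1]$, we have $\phi(\alpha_k/\alpha)\sim c_k$. Hence $p=2$, $h\equiv1$, and $\bar p=\infty$. Along $\alpha=\sqrt{\alpha_k\alpha_{k+1}}$, we have $\phi(\alpha)=\alpha^{1-o(1)}$. Thus $\varrho$ is not regular, and it dominates no positive multiple of $\|\cdot\|_r$ with $r>1$.

**Theorem 1 (The order determines the rate).** *Let Assumption 1 hold, and let $\varrho\in\mathcal C_q$ have order $p$.*

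1. *$\lambda_*(\varrho)=\ell(p)$. In particular, (2) is stabilizable with respect to $\varrho$ if and only if it is stabilizable with respect to $\|\cdot\|_p$.*

2. *If $\lambda_*(\varrho)<\lambda<1$, there are universally measurable maps $V:\mathbb R^n\to[0,\infty)$ and $\kappa:\mathbb R^n\to\mathbb U$ and constants $\epsilon>0$, $c\ge0$ such that, for every $x$,*
$$\epsilon\psi(x)\le V(x)\le\psi(x),\qquad \|V(f(x,\kappa(x),w))\|_p\le\lambda V(x)+c. \tag{5}$$
*Conversely, if (5) holds with $\lambda\in(0,1)$, then $u_t=\kappa(x_t)$ stabilizes with respect to $\varrho$ with every rate in $(\lambda,1)$.*

3. *Fix $\lambda\in(\ell(1),1)$ and $r\in[1,q]$. Let $a_*(\alpha)$ be the infimum, over policies and offsets, of the scales in (1) for $\mathrm{CVaR}_\alpha$ at rate $\lambda$. If $\ell(r)<\lambda$, then $a_*(\alpha)=O(\alpha^{-1/r})$. If $\ell(r)>\lambda$, then $a_*(\alpha)\ge\alpha^{-1/r}$ for all sufficiently small $\alpha$.*

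**Remark 1 (Interpretation of Theorem 1).** Part 1 is immediate for functionals that are equivalent to $\|\cdot\|_p$, such as CVaR. In general, neither of $\varrho$ and $\|\cdot\|_p$ bounds the other, and the equality comes from the dynamics. For instance, the functional of Example 2 does not bound the second moment of a random variable, yet its best rate is exactly $\ell(2)$. Part 3 describes how the CVaR level affects the scale, for which [1, Th. 1] gives the factor $1/\alpha$.

The proof uses a finite-horizon certificate. Define

$$\Pi_t=\prod_{j<t}L(w_j),\qquad N_t=\sum_{j<t}D(w_j)\prod_{j<i<t}L(w_i).$$

Both are nondecreasing in $t$. Also, $\Pi_t$ has all moments and $N_t\in\mathcal L^q$. For a given policy and $\psi(\mathbf x)>0$, set

$$Y_0=1,\qquad Y_{t+1}=\min\{\psi(x_{t+1})/\psi(\mathbf x),\ L(w_t)Y_t\}.$$

This is the relative energy with the heavy-tailed additive part removed. By (3) and induction,

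$$Y_t\le\Pi_t,\qquad Y_t\psi(\mathbf x)\le\psi(x_t)\le Y_t\psi(\mathbf x)+N_t. \tag{6}$$

A *maneuver* is a policy together with a stopping time $\tau\in\{1,\dots,T\}$. The stopping rule may depend on $\mathbf x$ in a universally measurable way, but $T$ may not. A pair $(r,\gamma)\in(0,\infty)\times\mathbb R$ is *certified* if some maneuver and some $\theta<1$, $s\ge1$ satisfy

$$E\big(Y_\tau^re^{-\gamma\tau}\big)\le\theta\quad\text{whenever }\psi(\mathbf x)\ge s. \tag{7}$$

Let $\Lambda(r)$ be the infimum of the $\gamma$ for which $(r,\gamma)$ is certified. Every $\gamma>\Lambda(r)$ then gives a certified pair. Lemma 2 gives one-sided continuity of $\Lambda$, Lemma 3 turns quantile bounds into certificates, and Lemma 4 turns certificates into a policy.

*Proof of Theorem 1.* Part 1: Let $\rho$ be either $\varrho$ or $\|\cdot\|_p$. In the second case, put $\phi(\alpha)=\alpha^{1/p}$. We show that

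$$\lambda_*(\rho)=\min\{1,e^{\Lambda(p)/p}\}. \tag{8}$$

Suppose that a policy achieves (1). Lemma 1(a), or Markov's inequality, gives

$$P\Big(\psi(x_t)>\frac{a\lambda^t\psi(\mathbf x)+b}{\phi(\alpha)}\Big)\le\alpha.$$

For $0<r<p$, (4) provides arbitrarily small $\alpha$ with $a/\phi(\alpha)\le\alpha^{-1/r}$. Lemma 3 gives $\Lambda(r)\le r\log\lambda$, and Lemma 2 then gives $\Lambda(p)\le p\log\lambda$.

Conversely, let $e^{\Lambda(p)/p}<\lambda<1$. If $p=q$, put $r=q$. Otherwise, use Lemma 2 to choose $r\in(p,q]$ with $\Lambda(r)<r\log\lambda$. Lemma 4, applied on $\{r\}$, gives a policy with rate $\lambda$ for $\|\cdot\|_r$. On nonnegative variables, $\rho\le C\|\cdot\|_r$ by Lemma 1(b). This proves (8).

Part 2: Let $\mathcal TW(x)=\inf_uEW(f(x,u,w))$. For $\epsilon\in(0,1]$, define

$$W_0=\psi^p,\qquad W_{k+1}=\epsilon^p\psi^p+\lambda^{-p}\mathcal TW_k.$$

These functions are finite and lower semianalytic. Indeed, nonnegative lower semianalytic functions are closed under sums, finite minima, Borel substitutions, integration, and partial minimization. A finite partial infimum is attained to within one by a universally measurable selector [16, Lemma 7.30, Props. 7.47, 7.48, 7.50].

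By Part 1, some policy stabilizes with respect to $\|\cdot\|_p$ with a rate below $\lambda$. Backward induction along this policy gives

$$W_N(\mathbf x)\le\epsilon^p\sum_{t<N}\lambda^{-pt}E\psi(x_t)^p+\lambda^{-pN}E\psi(x_N)^p.$$

Taking $N$ large and then $\epsilon$ small, we obtain $W_N\le W_0+c_0$ for a constant $c_0\ge0$. Put $W=\min_{0\le k<N}W_k$. Then $\epsilon^p\psi^p\le W\le\psi^p$, and

$$\mathcal TW\le\min_{0\le k<N}\mathcal TW_k\le\lambda^p\min_{1\le k\le N}W_k\le\lambda^p(W+c_0).$$

Let $\kappa$ attain $\mathcal TW$ to within one. Then $V=W^{1/p}$ satisfies (5).

Conversely, (5) gives $\|V(x_{t+1})\|_p\le\lambda\|V(x_t)\|_p+c$ under $\kappa$. So the closed loop, viewed as a system with a single action, has moment rate $\ell(p)\le\lambda$. Part 1 applies to it, because its proof uses only (3) and universal measurability of the dynamics.

Part 3: The upper bound follows from $\mathrm{CVaR}_\alpha(Z)\le\alpha^{-1/r}\|Z\|_r$. Now suppose that $a_*(\alpha)<\alpha^{-1/r}$ for arbitrarily small $\alpha$. Since $P(Z>\mathrm{CVaR}_\alpha(Z))\le\alpha$, Lemma 3 gives $\Lambda(r)\le r\log\lambda$. Identity (8), for the norm $\|\cdot\|_r$, then gives $\ell(r)\le\lambda$. ∎

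The feedback in Theorem 1 depends on $p$. The next theorem determines what one policy can do for several functionals.

**Theorem 2 (Simultaneous risk specifications).** *Let Assumption 1 hold. Let $\varrho_1,\dots,\varrho_k\in\mathcal C_q$ be regular, with orders $p_1,\dots,p_k$, and let $\lambda_1,\dots,\lambda_k\in(0,1)$. The following are equivalent.*

1. *For every $\epsilon>0$, one policy stabilizes with respect to every $\varrho_i$ with a rate of at most $\lambda_i+\epsilon$.*

2. *For all $i,j$ and $\theta\in[0,1]$,*
$$\ell(r)\le\lambda_i^{1-\theta}\lambda_j^\theta,\qquad\text{where }\ \frac1r=\frac{1-\theta}{p_i}+\frac\theta{p_j}. \tag{9}$$

*The implication from 2 to 1 does not require regularity.*

*Moreover, suppose that $\ell(1)>0$ and $\ell(q)<1$. Then $r\mapsto r\log\ell(r)$ is convex on $[1,q]$ if and only if, for every $\epsilon>0$, one policy stabilizes with respect to every $\varrho\in\mathcal C_q$ with a rate of at most $\lambda_*(\varrho)+\epsilon$.*

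**Remark 2 (Discussion of Theorem 2).** In (9), each value $\ell(r)$ may come from a different controller. The theorem says that these controllers can be merged with arbitrarily small loss of rate. It also says that specifications are jointly feasible whenever every pair is feasible. The merged controller, given in (18), maintains a current order $r$ and runs a maneuver designed for that order. It raises $r$ when the energy falls more slowly than a reference rate, and lowers $r$ when the energy falls faster.

*Proof.* With $\omega=r\theta/p_j$, we have $r=(1-\omega)p_i+\omega p_j$. By (8), inequality (9) is equivalent to

$$\Lambda(r)\le(1-\omega)p_i\log\lambda_i+\omega p_j\log\lambda_j.$$

So statement 2 says that $\Lambda\le\Gamma_0$ on $[\min_ip_i,\max_ip_i]$, where $\Gamma_0$ is the lower convex envelope of the points $(p_i,p_i\log\lambda_i)$.

Assume statement 2. Extend $\Gamma_0$ to the right with its last slope, or as a constant if its domain is a point. Put $\Gamma=\Gamma_0+\delta$ for a small $\delta>0$. By Lemma 2, there is $\delta'>0$ such that $\Lambda<\Gamma<0$ on

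$$I=\big[\min_ip_i,\ \min\{q,\max_ip_i+\delta'\}\big].$$

Take the policy from Lemma 4. For each $i$, choose $r_i\in I$ slightly above $p_i$, or $r_i=q$ if $p_i=q$. By Lemma 1(b), the policy has rate $e^{\Gamma(r_i)/r_i}$ for $\varrho_i$. This is at most $\lambda_i+\epsilon$ when $\delta$ and $r_i-p_i$ are small.

Assume statement 1. Fix $i,j,\theta,\epsilon$, take the corresponding policy, and put $\mu_i=\lambda_i+2\epsilon$. Choose $r_i\in(0,p_i)$ and $r_j\in(0,p_j)$. By Lemma 1(c) and (6), for large $T$ and then large $s$,

$$\|Y_T\|_{r_i}\le\tfrac12\mu_i^T,\qquad\|Y_T\|_{r_j}\le\tfrac12\mu_j^T\qquad\text{whenever }\psi(\mathbf x)\ge s.$$

Define $r'$ by $1/r'=(1-\theta)/r_i+\theta/r_j$. Hölder's inequality gives $\|Y_T\|_{r'}\le\frac12(\mu_i^{1-\theta}\mu_j^\theta)^T$. Taking $\tau=T$ in (7) shows that $\Lambda(r')\le r'\log(\mu_i^{1-\theta}\mu_j^\theta)$. Let $r_i\uparrow p_i$ and $r_j\uparrow p_j$, use Lemma 2, and let $\epsilon\downarrow0$. This gives (9).

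For the last assertion, $\ell$ is nondecreasing, so (8) gives $\Lambda(r)=r\log\ell(r)$ on $[1,q]$. Monotonicity of $\ell$ and Lemma 2 show that $\Lambda$ is continuous there. If it is convex, let $\Gamma$ be a fine piecewise linear interpolant of $\Lambda$ plus a small positive constant. Lemma 4 and Lemma 1(b) give the required policy. Conversely, apply (9) to two mean-upper-semideviations of arbitrary orders $p_1,p_2\in[1,q]$, with $\lambda_i=\ell(p_i)$. This gives convexity. ∎

## III. Risk-aware noise-to-state stability

So far, the offset has been unrestricted. We now require it to be proportional to the risk of the disturbance, as it is for linear systems in [1, Th. 2]. Let $\psi(x)=|x|^2$, and consider

$$x_{t+1}=g(x_t,w_t)+d_t. \tag{10}$$

The $w_t$ are i.i.d., and $g$ is Borel with

$$g(0,w)=0,\qquad|g(x,w)-g(y,w)|^2\le L(w)|x-y|^2, \tag{11}$$

where $L(w)\ge1$ has all moments. A disturbance $(d_t)$ is *admissible* if, for every $t$, $|d_t|^2\in\mathcal L^q$ and $w_t$ is independent of $\mathcal F_t=\sigma(w_j,d_j:j<t)$. Thus $d_t$ may depend on the past and on $w_t$. The *unforced system* is $z_{t+1}=g(z_t,w_t)$. We write $P_y$ and $E_y$ when $z_0=y$.

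**Theorem 3 (The Boyd index determines noise-to-state stability).** *Let (11) hold, and let $\varrho\in\mathcal C_q$ have Boyd index $\bar p<\infty$. The following are equivalent.*

1. *There are $a,c\ge0$ and $\lambda\in(0,1)$ such that*
$$\varrho(|x_t|^2)\le a\lambda^t|\mathbf x|^2+c\max_{j<t}\varrho(|d_j|^2) \tag{12}$$
*for all $t\ge1$, all $\mathbf x$, and all admissible disturbances.*

2. *Statement 1 holds for the admissible disturbances that are i.i.d. and independent of $(w_t)$.*

3. *There are $a'\ge0$ and $\lambda'\in(0,1)$ such that $\|\psi(z_t)\|_{\bar p}\le a'(\lambda')^t\psi(z_0)$ for all $t$ and all deterministic $z_0$.*

*If $\bar p=\infty$, statement 2 implies statement 3 with $\bar p$ replaced by any finite exponent.*

**Remark 3 (Discussion of Theorem 3).** The order and the Boyd index appear for different reasons. A deterministic initial state has one energy level, so the risk of indicators is what matters. A disturbance can be spread over many levels, which brings in $h$. The main difficulty in the converse is that a nonlinear system may behave differently at each level. We show that (12) forces the levels with poor behavior to be sparse, and then use a Lyapunov weight that is constant near those levels. The argument includes the critical case, in which the $\bar p$-th moment has exponential growth rate zero.

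*Proof.* Define

$$m_t(r)=\sup_{y\ne0}E_y\big[(\psi(z_t)/\psi(y))^r\big]\le(EL^r)^t.$$

This quantity is submultiplicative in $t$ and log-convex in $r$. Hence $\chi(r)=\lim_tt^{-1}\log m_t(r)\in[-\infty,\infty)$ exists and satisfies the convexity inequality. Statement 3 says that $\chi(\bar p)<0$. Statement 1 clearly implies statement 2.

*Statement 3 implies statement 1.* By convexity, $\chi(r)<0$ for some $r>\bar p$. Choose $N\ge1$ and $\theta\in(0,1)$ with $m_N(r)\le\theta^{2rN}$, and set

$$v(y)=\Big(\sum_{t<N}\theta^{-2rt}E_y|z_t|^{2r}\Big)^{1/(2r)}.$$

By (11) and Minkowski's inequality, $v$ is Lipschitz and $|y|\le v(y)\le C|y|$. Shifting the sum gives $Ev(g(y,w))^{2r}\le\theta^{2r}v(y)^{2r}$. For $V=v^2$, Young's inequality gives

$$V(x_{t+1})\le\theta^{-1}V(g(x_t,w_t))+C|d_t|^2=M_tV(x_t)+C|d_t|^2.$$

Here $M_t=V(g(x_t,w_t))/(\theta V(x_t))$, with $M_t=0$ if $x_t=0$. We have $M_t\le CL(w_t)$ and $E(M_t^r\mid\mathcal F_t)\le\theta^r$. Iterating,

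$$V(x_t)\le V(\mathbf x)\prod_{i<t}M_i+C\sum_{j<t}|d_j|^2\prod_{j<i<t}M_i.$$

Every term is in $\mathcal L^q$. Conditionally on $\mathcal F_{j+1}$, the $r$-th moment of the last product is at most $\theta^{r(t-j-1)}$. Subadditivity and Lemma 1(d) give

$$\varrho(V(x_t))\le C\theta^tV(\mathbf x)+C\sum_{j<t}\theta^{t-j-1}\varrho(|d_j|^2),$$

which implies (12).

*Statement 2 implies statement 3.* We allow $\bar p=\infty$, fix a finite $\beta\in[1,\bar p]$, and prove that $\chi(\beta)<0$. Taking $d_t=0$ and using $\varrho\ge E$ gives

$$E_y\psi(z_t)\le a\lambda^t\psi(y). \tag{13}$$

So $\chi(1)<0$. By convexity, it suffices to find $r'>\beta$ with $\chi(r')\le0$.

Put $c_1=\max\{1,2c\}$, and choose $\eta\in(0,1)$ so small that $c_1\eta^{1/\beta}\le e^{-1}$ and $\eta^{-\eta}\lambda<1$. For a large integer $t$, put $k=\lfloor\eta t\rfloor$ and $H=\eta^{-k}$. Then

$$c_1^{k+1}H^{-1/\beta}\le Ce^{-\eta t},\qquad Ha\lambda^t\le1. \tag{14}$$

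In the rest of the proof, $C$ does not depend on $t$.

*Step 1: Amplification.* Let $\nu$ be a measure on $\mathbb R^n$ with mass $|\nu|\le1$ and $\int\psi^qd\nu<\infty$. Write $[\nu]=\varrho(\psi(\xi))$, where $\xi$ has law $\nu+(1-|\nu|)\delta_0$. This quantity is monotone and subadditive in $\nu$. Let $Q$ be the transition kernel of the unforced system, and let $G=\sum_{j=0}^tQ^j$.

Suppose that $(t+1)|\nu|\le\frac12$. Start (10) at zero, and let the $d_j$ be i.i.d. copies of $\xi$, independent of $(w_j)$. Consider the events on which exactly one of $d_0,\dots,d_t$ is drawn from the component $\nu$. They show that the law of $x_{t+1}$ dominates $(1-|\nu|)^t\nu G\ge\frac12\nu G$. Thus (12) gives $[\nu G]\le c_1[\nu]$.

Apply this inequality $k+1$ times. The coefficient of $Q^t$ in $G^{k+1}$ is $\binom{t+k}k\ge(t/k)^k\ge H$. Therefore

$$[H\nu Q^t]\le c_1^{k+1}[\nu]\qquad\text{if }|\nu|\le\epsilon_t:=\tfrac12(t+1)^{-k-1}. \tag{15}$$

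*Step 2: A density bound.* For $S\subseteq\mathbb Z$, let

$$\bar d(S)=\lim_{N\to\infty}\sup_{l\in\mathbb Z}\frac{\#(S\cap[l,l+N))}{N}$$

be its upper Banach density. Fix $i\in\mathbb Z$ and $\alpha\in(0,1/H]$. Let $S=S(i,\alpha)$ be the set of integers $j$ for which some state $y_j$ satisfies

$$\psi(y_j)\le e^j,\qquad P_{y_j}(\psi(z_t)\ge e^{j+i})\ge\alpha.$$

We claim that

$$\bar d(S(i,\alpha))\le Ce^{-\eta t}e^{-i}\alpha^{-1/\beta}. \tag{16}$$

Lemma 1(e) provides a variable $Z$ with finitely many values in $\{0\}\cup\{e^j:j\in\mathbb Z\}$ such that

$$0<P(Z>0)\le\epsilon_t,\qquad\varrho(Z^{(H\alpha)})\ge\tfrac13(H\alpha)^{1/\beta}\varrho(Z).$$

For $l\in\mathbb Z$, define

$$Z_l=Z\,\mathcal I_{\{l+\log Z\in S\}},\qquad\nu_l=\sum_{j\in S}P(Z=e^{j-l})\delta_{y_j}.$$

Stochastic comparison gives $[\nu_l]\le e^l\varrho(Z)$ and $[H\nu_lQ^t]\ge e^{l+i}\varrho(Z_l^{(H\alpha)})$. By (15),

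$$e^i\varrho(Z_l^{(H\alpha)})\le c_1^{k+1}\varrho(Z).$$

Average over $l$ in long intervals on which the density of $S$ tends to $\bar d(S)$. Since $Z$ has finitely many values, the averages of $Z_l$ converge uniformly to $\bar d(S)Z$. Convexity gives

$$e^i\bar d(S)\varrho(Z^{(H\alpha)})\le c_1^{k+1}\varrho(Z).$$

The choice of $Z$ and (14) now give (16).

*Step 3: Bad levels are sparse.* Choose an integer $A\ge1$ with $e^A\ge EL^{\beta+2}$. Then choose $r,r'$ with

$$\beta<r'<r\le\beta+1,\qquad(r/\beta-1)A<\eta.$$

These choices do not depend on $t$. For $y\ne0$, write $R=\psi(z_t)/\psi(y)$. We have

$$E_y\big(R^r\mathcal I_{\{R>e^{At}\}}\big)\le e^{-At}E_yR^{\beta+2}\le1. \tag{17}$$

Call $y$ *bad* if $E_y(R^r\mathcal I_{\{1<R\le e^{At}\}})>1$. Let $\mathcal B$ be the set of levels $\lceil\log\psi(y)\rceil$ of bad states.

If $y$ is bad, then some $i\in\{1,\dots,At\}$ satisfies

$$P_y(e^{i-1}<R\le e^i)\ge\alpha_i:=\frac{e^{-ri}}{At}.$$

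By (13) and (14), $H\alpha_i\le HP_y(R>1)\le1$. The level of $y$ therefore belongs to $S(i-2,\alpha_i)$. Summing (16) over the possible $i$ gives

$$\bar d(\mathcal B)\le C(At)^2\exp\big(((r/\beta-1)A-\eta)t\big).$$

For all large $t$, it follows that $(At+1)\bar d(\mathcal B)<1-r'/r$.

*Step 4: A weight that is constant near bad levels.* Let $O=\bigcup_{j\in\mathcal B}[j-1,j+At]$, and define

$$\Phi(s)=r\int_0^s\mathcal I_{\mathbb R\setminus O}(s')\,ds',\qquad W(y)=e^{\Phi(\log\psi(y))},\qquad W(0)=0.$$

By Step 3, there is a finite $C_t$ such that $\Phi(s_2)-\Phi(s_1)\ge r'(s_2-s_1)-C_t$ whenever $s_2\ge s_1$.

For every $y\ne0$, we have $W(z_t)/W(y)\le\max\{1,R^r\}$. If $y$ is bad, we also have $W(z_t)\le W(y)$ on $\{R\le e^{At}\}$. In both the bad and the other case, (17) gives $E_yW(z_t)\le3W(y)$. Hence $E_yW(z_{Nt})\le3^NW(y)$ for every $N$.

The lower bound on the increments of $\Phi$ now gives $m_{Nt}(r')\le1+e^{C_t}3^N$. Letting $N\to\infty$ shows that $\chi(r')\le(\log3)/t$. Letting $t\to\infty$ gives $\chi(r')\le0$. ∎

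## IV. Illustrative Examples

**Illustration 1 (The one-step risk is the wrong test).** One might expect $\varrho$ to appear in (5) in place of $\|\cdot\|_p$. Consider $x_{t+1}=\sqrt{w_t}\,x_t$ and $\psi(x)=x^2$, where $w_t$ equals $0$ or $1.45$ with equal probability.

For $\varrho=\mathrm{MUS}_{2,1/2}$, we have $\varrho(w)\approx0.981$, so the modified inequality holds with $V=\psi$. However, $\|w\|_2\approx1.025$, so the system is not stable with respect to $\varrho$.

For $\varrho=\mathrm{CVaR}_{1/2}$, the system is stable because $Ew=0.725$. The modified inequality would require $V(\sqrt{1.45}\,x)\le\lambda V(x)+c$. Iterating this contradicts $V\ge\epsilon\psi$.

**Illustration 2 (An uncertain actuator).** Let $\psi(x)=x^2$ and

$$x_{t+1}=2(1-B_tu_t)x_t+v_t,\qquad u_t\in[0,1].$$

Here $B_t$ equals $1$ or $3$ with equal probability, and $v_t$ is independent standard Gaussian noise. Jensen's and Minkowski's inequalities give $\ell(r)=\min\{1,4\min_u\|1-Bu\|_{2r}^2\}$, in agreement with [7].

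Let $\xi=5-2B$. Then $E(\xi(1-Bu))=1$ for every $u$, and the equality case of Hölder's inequality gives

$$\ell(r)=4\|\xi\|_{2r/(2r-1)}^{-2}<1.$$

By Theorem 1, the best CVaR rate is $\ell(1)=0.8$, and the best rate for $\mathrm{MUS}_{2,\beta}$ is $\ell(2)\approx0.920$.

With $K(s)=\log E|\xi|^s$, we have

$$\Lambda(r)=r\log4-(2r-1)K\Big(1+\frac1{2r-1}\Big).$$

This function is strictly concave, so one policy cannot approach both optimal rates. A chord from $(1,\Lambda(1))$ lies above $\Lambda$ exactly when its slope is at least $\Lambda'(1)$. By Theorem 2, the pair $(0.8,\lambda_2)$ with $\lambda_2<1$ can be approached if and only if

$$\lambda_2\ge\exp\big(\tfrac12(\Lambda(1)+\Lambda'(1))\big)\approx0.962.$$

Constant gains cannot approach any such pair. The CVaR rate $0.8$ requires $u=2/5$, at which the $\mathcal L^2$ norm of the energy grows with rate approximately $1.024$.

**Illustration 3 (Stochastic gradient descent).** In least-squares regression with step size $\sigma>0$, the parameter error satisfies

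$$x_{t+1}=(I_n-\sigma\zeta_t\zeta_t^\top)x_t+\sigma e_t\zeta_t.$$

Let the features $\zeta_t$ be i.i.d. standard Gaussian vectors. Let the label errors $e_t$ be i.i.d., centered, independent of the features, and in $\mathcal L^{2q}$. As observed in [9], rotational invariance reduces the unforced dynamics to a scalar recursion. The energy $|z_t|^2$ is multiplied in each step by an independent copy of

$$M=1-2\sigma\zeta_{(1)}^2+\sigma^2\zeta_{(1)}^2|\zeta|^2,$$

where $\zeta_{(1)}$ is the first coordinate. As in Illustration 2, $\ell(r)=\min\{1,\|M\|_r\}$.

The algorithm is therefore stable with respect to $\varrho\in\mathcal C_q$ if and only if $EM^p<1$. For $p=1$, this reads $\sigma<2/(n+2)$. For $p=2$ and $n=1$, the threshold is approximately $0.38$.

If $\bar p<\infty$, the bound (12) holds for all admissible additive disturbances if and only if $EM^{\bar p}<1$. For the functional of Example 2, small step sizes give stability. Yet (12) fails for every step size, because $M$ is unbounded.

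## V. Conclusion

Under linear growth and i.i.d. noise, the order of a functional in $\mathcal C_q$ determines its best stabilization rate and the correct Lyapunov inequality. The moment rates then determine which specifications by regular functionals can be met together. For Lipschitz systems, a finite Boyd index determines whether the risk of a disturbance bounds the risk of the state.

Two questions remain open here. We have not optimized the offset, which in our constructions may grow as the rate approaches its optimum. Also, when the Boyd index is infinite, Theorem 3 gives only a necessary condition.

## Appendix

**Lemma 1.** *Let $\varrho\in\mathcal C_q$ and $0\le Z\in\mathcal L^q$. The constants below depend only on $\varrho$ and $r$.*

- (a) *$P(Z>\varrho(Z)/\phi(\alpha))\le\alpha$ for $\alpha\in(0,1]$.*
- (b) *If $r\in(p,q]$ or $r=q$, then $\varrho(Z)\le C\|Z\|_r$.*
- (c) *If $\varrho$ is regular and $0<r<p$, then $\|Z\|_r\le C\varrho(Z)$.*
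- (d) *Let $r>\bar p$, and let $Z$ be measurable with respect to a $\sigma$-algebra $\mathcal G$. If $M\ge0$, $MZ\in\mathcal L^q$, and $E(M^r\mid\mathcal G)\le1$, then $\varrho(MZ)\le C\varrho(Z)$.*
- (e) *Let $\beta\in[1,\bar p]$ be finite, and let $\alpha,\epsilon\in(0,1]$. There is a variable $Z$ with finitely many values in $\{0\}\cup\{e^j:j\in\mathbb Z\}$ such that $0<P(Z>0)\le\epsilon$ and $\varrho(Z^{(\alpha)})\ge\frac13\alpha^{1/\beta}\varrho(Z)$.*

*Proof.* Monotonicity gives $z\phi(P(Z\ge z))\le\varrho(Z)$ for $z>0$, with $\phi(0)=0$. Letting $z$ decrease to $\varrho(Z)/\phi(\alpha)$ proves (a).

For (c), choose $r'\in(r,p)$. Regularity gives $\alpha^{1/r'}\le C\phi(\alpha)$ for all $\alpha$. Hence $P(Z\ge z)\le(C\varrho(Z)/z)^{r'}$, and integration proves (c).

For (b) and (d), we use

$$y\le1+\sum_{k\ge0}2^k\mathcal I_{\{y>2^k\}}\le1+2y,\qquad y\ge0.$$

The upper bound makes the series below converge in $\mathcal L^q$, so subadditivity applies to them.

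In (b), the case $r=q$ is Lipschitz continuity. If $r>p$ and $\|Z\|_r=1$, then

$$\varrho(Z)\le1+\sum_k2^k\phi(2^{-kr}),$$

which is finite by (4).

In (d), conditional Markov's inequality shows that $Z\mathcal I_{\{M>2^k\}}$ is stochastically smaller than $Z^{(2^{-kr})}$. Therefore

$$\varrho(MZ)\le\Big(1+\sum_k2^kh(2^{-kr})\Big)\varrho(Z),$$

and the sum is finite by (4).

For (e), let $h_\epsilon$ be the supremum defining $h$, restricted to $P(Z>0)\le\epsilon$. Thinning once by $\epsilon$ and then $m$ times by $\alpha$ shows that $h(\epsilon\alpha^m)\le h_\epsilon(\alpha)^m$. Taking roots and letting $m\to\infty$ gives $h_\epsilon(\alpha)\ge\alpha^{1/\bar p}\ge\alpha^{1/\beta}$.

Take a variable that nearly attains $h_\epsilon(\alpha)$, and round its positive values down to powers of $e$. The ratio loses a factor of at most $e<3$. By continuity in $\mathcal L^q$, all but finitely many values can then be replaced by zero with arbitrarily small further loss. ∎

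Lemmas 2–4 concern system (2) under Assumption 1.

**Lemma 2.** *For $r>0$, we have $\Lambda(r)<\infty$ and*

$$\limsup_{r'\downarrow r}\Lambda(r')\le\Lambda(r)\le\liminf_{r'\uparrow r}\Lambda(r').$$

*Proof.* Taking $\tau=1$ gives $\Lambda(r)\le\log EL^r$. Put $\gamma_1=\log EL^{r+1}$. The process $\Pi_t^{r+1}e^{-\gamma_1t}$ is a martingale with mean one. By (6) and optional stopping, every maneuver satisfies $E(Y_\tau^{r+1}e^{-\gamma_1\tau})\le1$. Combining this with (7) by Hölder's inequality gives

$$\Lambda(r+\omega)\le(1-\omega)\Lambda(r)+\omega\log EL^{r+1},\qquad\omega\in[0,1).$$

This holds for every $r>0$, and both limit inequalities follow. ∎

**Lemma 3.** *Let $r>0$ and $\lambda\in(0,1)$. Suppose that, for arbitrarily small $\alpha>0$, there are a policy and $b\ge0$, both possibly depending on $\alpha$, such that*

$$P\big(\psi(x_t)>\alpha^{-1/r}\lambda^t\psi(\mathbf x)+b\big)\le\alpha$$

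*for all $t\ge1$ and $\mathbf x$. Then $\Lambda(r)\le r\log\lambda$.*

*Proof.* Fix $r'\in(0,r)$ and $\mu\in(\lambda,1)$. Take one of the given $\alpha$, and put $K=2\alpha^{-1/r}$ and $\delta=4^{-1/r'}$. Let $T$ be the least positive integer with $K(\lambda/\mu)^T\le\delta$. Then $T=O(\log(1/\alpha))$.

Choose $s\ge1$ with $b\le\lambda^Ts$, and let $\psi(\mathbf x)\ge s$. By (6), each event $F_t=\{Y_t>K\lambda^t\}$ with $1\le t\le T$ has probability at most $\alpha$.

Let $\tau$ be the first $t\ge1$ at which $F_t$ occurs or $Y_t\le\delta\mu^t$. The choice of $T$ ensures that $\tau\le T$. On $\{\tau=t\}$, we have $Y_{t-1}\le K\mu^{t-1}$, so $\mu^{-t}Y_t\le(K/\mu)L(w_{t-1})$. Therefore

$$E\big[(\mu^{-\tau}Y_\tau)^{r'}\big]\le\tfrac14+(K/\mu)^{r'}\sum_{t=1}^TE\big(L(w_{t-1})^{r'}\mathcal I_{F_t}\big).$$

Fix $\omega\in(r'/r,1)$. Since $L$ has all moments, Hölder's inequality bounds the second term by $CT\alpha^{\omega-r'/r}$, with $C$ independent of $\alpha$ and the policy. This is less than $\frac14$ for small $\alpha$.

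Thus $(r',r'\log\mu)$ is certified. Let $\mu\downarrow\lambda$, and then let $r'\uparrow r$ using Lemma 2. ∎

**Lemma 4.** *Let $I\subseteq[1,q]$ be a compact interval, possibly a point. Let $\Gamma$ be convex and Lipschitz on $I$, with $\Lambda<\Gamma<0$. Then there are one policy and constants $a,b$ such that*

$$\|\psi(x_t)\|_r\le ae^{t\Gamma(r)/r}\psi(\mathbf x)+b$$

*for all $r\in I$, $t\in\mathbb N_0$, and $\mathbf x\in\mathbb R^n$.*

*Proof. Step 1: A finite library.* Each pair $(r,\Gamma(r))$ is certified. For a fixed maneuver, the map $r\mapsto E(Y_\tau^re^{-\Gamma(r)\tau})$ is Lipschitz on $I$, uniformly in $\mathbf x$. This follows from $\tau\le T$, $Y_\tau\le\Pi_T$, and $y^r|\log y|\le1+y^{q+1}$.

By compactness, finitely many maneuvers cover $I$, with common constants $T$, $s$, and $\theta<1$ in (7). Assign one to each $r\in I$ in a Borel way.

For the maneuver assigned to $r$ and $\psi(\mathbf x)\ge s$, put $R=\psi(x_\tau)/\psi(\mathbf x)$. By (6),

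$$R\le Y_\tau+N_T/s\le\Pi_T+N_T\in\mathcal L^q.$$

By Minkowski's inequality, after increasing $s$ there is $\theta_1<1$ with $E(R^re^{-\Gamma(r)\tau})\le\theta_1$, uniformly in $r$ and $\mathbf x$.

For $B>0$, let $\Delta$ be $\log R$ clipped to $[-B,B]$, and let $J=\max\{1,Re^{-B}\}^q$. For every $r'\in I$,

$$R^{r'}\le Je^{r'\Delta}\le R^{r'}+e^{-B}+R^q\mathcal I_{\{R>e^B\}}.$$

Taking $B$ large, we obtain $\epsilon>0$ such that the maneuver assigned to $r$ satisfies

$$E\big(Je^{r\Delta-\Gamma(r)\tau}\big)\le e^{-2\epsilon}\qquad\text{whenever }\psi(\mathbf x)\ge s.$$

*Step 2: The controller.* The controller works in stages. Stage $k$ starts at time $t_k$ with an order $r_k\in I$, where $t_0=0$ and $r_0$ is arbitrary.

If $\psi(x_{t_k})<s$, the stage is *idle*. It applies a fixed action for one step and keeps the order unchanged.

Otherwise, the stage is *active*. It runs the maneuver assigned to $r_k$ from $x_{t_k}$, producing $\tau_k$, $\Delta_k$, and $J_k$. It then updates the order by

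$$r_{k+1}=\operatorname{Proj}_I\big(r_k+\eta(\Delta_k-\tau_k\Gamma'(r_k))\big). \tag{18}$$

Here $\Gamma'$ is a bounded monotone choice of subgradient, $K=B+T\sup_I|\Gamma'|$, and $\eta=2\epsilon/K^2$.

Let $A_k$ be the event that stages $0,\dots,k-1$ are active. On this event, $G_j(r)=r\Delta_j-\tau_j\Gamma(r)$ is concave for $j<k$, and (18) uses a supergradient of magnitude at most $K$. Concavity and nonexpansiveness of the projection give, for every $r\in I$,

$$G_j(r)-G_j(r_j)\le\frac{|r_j-r|^2-|r_{j+1}-r|^2}{2\eta}+\frac{\eta K^2}2.$$

Summing yields the regret bound of [13]:

$$\sum_{j<k}G_j(r)\le\sum_{j<k}G_j(r_j)+\frac{q^2}{2\eta}+\epsilon k.$$

Each $t_j$ is a bounded stopping time, so the subsequent noise is i.i.d. and independent of the past. Successive conditioning and Step 1 give

$$\begin{aligned}E\big(\mathcal I_{A_k}\psi(x_{t_k})^re^{-\Gamma(r)t_k}\big)&\le Ce^{\epsilon k}\psi(\mathbf x)^r\,E\Big(\mathcal I_{A_k}\prod_{j<k}J_je^{G_j(r_j)}\Big)\\&\le Ce^{-\epsilon k}\psi(\mathbf x)^r.\end{aligned} \tag{19}$$

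The constant does not depend on $r$, $r_0$, $k$, or $\mathbf x$.

*Step 3: Deterministic times.* Let $\sigma$ be the starting time of the first idle stage, with $\sigma=\infty$ if there is none. If $1\le t\le\sigma$, then $t_k<t\le t_k+T$ for some $k$ such that stages $0,\dots,k$ are active.

By (6) and $s\ge1$, we then have $\psi(x_t)\le U_k\psi(x_{t_k})$. Here $U_k$ is the copy of $\Pi_T+N_T$ formed from the noise starting at $t_k$, and it is independent of the past at that time. Also, $e^{-\Gamma(r)t}\le Ce^{-\Gamma(r)t_k}$. Summing (19) over $k$ gives

$$E\big(\psi(x_t)^r\mathcal I_{\{t\le\sigma\}}\big)\le Ce^{\Gamma(r)t}\psi(\mathbf x)^r. \tag{20}$$

This also holds for $t=0$.

If $t>\sigma$, let $j<t$ be the last time before $t$ at which an idle stage starts. For each fixed $j$, on the event that an idle stage starts at $j$, we have $\psi(x_{j+1})\le sL(w_j)+D(w_j)$. The controller then restarts at $j+1$ with some order in $I$. Apply (20) conditionally at that time, and sum over $j$:

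$$E\psi(x_t)^r\le Ce^{\Gamma(r)t}\psi(\mathbf x)^r+C\,E\big[(sL+D)^r\big]\sum_{j<t}e^{\Gamma(r)(t-j-1)}.$$

The second term is bounded uniformly in $t$ and $r$, because $\max_I\Gamma<0$ and $r\le q$. Taking $r$-th roots completes the proof. ∎
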